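# Greedy Subset Selection under Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for subset selection is regarded as fragile under noise. For multiplicative errors of constant size $\epsilon$, its known guarantee is $\Theta(1/k)$, and it has been claimed to fail even when the errors are independent and uniform. This paper determines its worst-case ratio under i.i.d. noise, for monotone objectives with submodularity ratio $\gamma$. Under uniform noise, the expected ratio is at least $\frac{1}{1+\epsilon}(1-e^{-\gamma})$, which exceeds the guarantee of the noise-aware algorithm PONSS. We then find the exact ratio as $k\to\infty$. For submodular objectives it is $1-1/e-\Theta(\epsilon^2)$, and it stays above $0.544$ even for multipliers uniform on $[0,2]$. Finally, we determine the order of the ratio for every nonnegative noise distribution. One consequence is that averaging two uniformly noisy evaluations lowers the worst-case ratio from a constant to $\Theta(k^{-1/3})$.

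## 1 Introduction

Subset selection asks for at most $k$ out of $n$ items that maximize a monotone objective $f$. With exact evaluations, the greedy algorithm has approximation ratio $1-1/e$ for submodular $f$ [8], and $1-e^{-\gamma}$ when $f$ has submodularity ratio $\gamma$ [3]. In applications such as influence maximization and sparse regression, however, only a noisy value $F(X)$ is available.

For arbitrary errors $F(X)\in(1\pm\epsilon)f(X)$, Horel and Singer [5] showed that the greedy algorithm tolerates $\epsilon=O(1/k)$. Qian et al. [10] sharpened this bound and extended it to non-submodular objectives. For constant $\epsilon$, their bound is $\Theta(1/k)$. They also designed PONSS, which uses re-evaluations to reach $\frac{1-\epsilon}{1+\epsilon}(1-e^{-\gamma})$ with constant probability, under an assumption motivated by i.i.d. noise. This contrast is still cited as an advantage of noise-aware methods [13]. However, the greedy bound allows adversarial noise, while the PONSS bound assumes random noise. What does the greedy algorithm achieve when its noise is random too?

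The accepted view is that randomness does not help it. Hassidim and Singer [4] studied consistent i.i.d. noise, where repeated evaluations of a set return the same value. They state that the greedy algorithm fails even for multipliers uniform on $[1-\epsilon,1+\epsilon]$ (Section 1 of [4], referring to its Appendix F), and later work quotes the failure as an $o(1)$ ratio [1]. Smoothing methods achieve nearly $1-1/e$ for submodular objectives in this model [1, 4, 6], but use many more than the $kn$ evaluations of the greedy algorithm.

We show that the greedy ratio does vanish for unbounded noise, but not for uniform noise. Our results are as follows.

- Under uniform multiplicative noise, consistent or not, the unmodified greedy algorithm has expected ratio at least $\frac1{1+\epsilon}(1-e^{-\gamma})$ for every $k$ (**Theorem 1**). Under uniform additive noise, the noise term in the bound of [10] shrinks by a factor of $k+1$ (**Theorem 2**).

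- For every bounded noise whose density has a finite positive limit at the top of its support, we determine the exact ratio as $k\to\infty$. The guarantee holds with high probability (**Theorem 3**) and is tight for every $\gamma$ (**Theorem 4**). The loss is only of second order in the noise level (**Proposition 1**).

- For every noise distribution, we determine the ratio up to a factor depending only on $\gamma$, and characterize when it is constant (**Theorem 5, Corollary 1**). Averaging a fixed number of uniformly noisy evaluations destroys the constant ratio, whereas taking their maximum reduces the loss quadratically (**Corollary 2**).

The starting point is that the largest of many bounded random variables is almost deterministic. This fact is used in [4, 6] to pick a set from a large neighborhood after smoothing, and by Peng and Garg [9] to explain noise attenuation in matching markets. The greedy algorithm must resolve differences of relative size $1/k$ with possibly only $k$ useful candidates. Uniform noise turns out to lie exactly at the threshold where this is possible.

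Section 2 introduces the model. Sections 3–5 give the constant guarantee, the exact ratio and the results for general distributions. Section 6 concludes. Two longer proofs appear in the supplementary material at the end.

## 2 Subset Selection under Random Noise

Let $V$ be a set of $n\ge 2k$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. We write $X+v$ for $X\cup\{v\}$ and $z^+$ for $\max\{z,0\}$. Let $OPT=\max_{|X|\le k}f(X)>0$, and fix an optimal set $O$ with $|O|=k$.

**Definition 1** (Submodularity Ratio [3])**.** *The function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if, for all disjoint $L,S$ with $|L|<k$ and $|S|\le k$,*
$$\sum_{v\in S}\big(f(L+v)-f(L)\big)\ge\gamma\big(f(L\cup S)-f(L)\big).$$

This is the condition $\gamma_{\min}\ge\gamma$ in the notation of [10], and we assume it throughout. Submodular functions satisfy it with $\gamma=1$. By monotonicity, for $|X|<k$,
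$$\sum_{v\in O\setminus X}\big(f(X+v)-f(X)\big)\ge\gamma\big(OPT-f(X)\big).\tag{1}$$

The greedy algorithm starts from $X_0=\emptyset$. In iteration $i=0,\dots,k-1$, it chooses $v^*\in\arg\max_{v\notin X_i}F(X_i+v)$, with any tie-breaking rule, and sets $X_{i+1}=X_i+v^*$.

**Definition 2** (I.i.d. Multiplicative Noise)**.** *The observed value is $F(X)=\xi_Xf(X)$, where the $\xi_X$ are i.i.d., nonnegative and not almost surely zero.*

The algorithm never evaluates a set twice, so it does not matter whether the noise is consistent. The multipliers of each iteration are independent of the past. We write $\mathbb E_i$ and $\Pr_i$ for conditioning on the history before iteration $i$.

Unless stated otherwise, the noise is bounded. Rescaling $F$ does not affect the algorithm, so we normalize the essential supremum of $\xi_X$ to $1$ and write
$$F(X)=(1-U_X)f(X),\qquad G(u)=\Pr(U_X\le u).$$
Thus $F\le f$, and $G(u)>0$ for every $u>0$.

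**Definition 3** (Edge Width)**.** *The noise has edge width $w\in(0,\infty)$ if $G(u)/u\to1/w$ as $u\downarrow0$.*

For multipliers uniform on $[1-\epsilon,1+\epsilon]$ with $0<\epsilon\le1$, the variable $U_X$ is uniform on $[0,w]$, where $w=2\epsilon/(1+\epsilon)$.

For fixed $\gamma$ and a fixed noise distribution, the *worst-case ratio* $\rho_k$ is the infimum of $\mathbb E[f(X_k)]/OPT$ over all $n$ and $f$.

## 3 A Constant Approximation Ratio

Since $F\le f$, every observed value certifies a lower bound on the true value of the winner:
$$f(X_{i+1})\ge F(X_{i+1})\ge F(X_i+v)\qquad\text{for all }v\notin X_i.\tag{2}$$
The usual analysis applies this to the best item. We apply it to the luckiest of $k$ items that are good on average.

**Lemma 1.** *Let $U^*$ be the minimum of $k$ independent copies of $U_X$, and let $a_i=f(X_i)+\frac\gamma k(OPT-f(X_i))$. Then*
$$\mathbb E_i[f(X_{i+1})]\ge\mathbb E_{U^*}\big[\max\{f(X_i),(1-U^*)a_i\}\big].$$

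*Proof.* Extend $O\setminus X_i$ to a set $S\subseteq V\setminus X_i$ of $k$ items. By Eq. (1) and monotonicity, the average of $f(X_i+v)$ over $S$ is at least $a_i$. Let $\hat v\in S$ minimize $U_{X_i+v}$, with ties broken uniformly at random. By symmetry, $\hat v$ is uniform on $S$ and independent of the minimum $U^*$. By Eq. (2) and monotonicity,
$$f(X_{i+1})\ge\max\{f(X_i),(1-U^*)f(X_i+\hat v)\}.$$
Averaging over $\hat v$ with Jensen's inequality proves the lemma. $\square$

**Theorem 1.** *Under bounded i.i.d. multiplicative noise, with $q=1-\mathbb E[U^*]$,*
$$\mathbb E[f(X_k)]\ge\frac\gamma k\sum_{i=0}^{k-1}q^{i+1}\Big(1-\frac\gamma k\Big)^i\cdot OPT.$$
*In particular, for multipliers uniform on $[1-\epsilon,1+\epsilon]$,*
$$\mathbb E[f(X_k)]\ge\frac1{1+\epsilon}\Big(1-\Big(1-\frac\gamma k\Big)^k\Big)\cdot OPT.$$

*Proof.* Lemma 1 gives $\mathbb E[f(X_{i+1})]\ge q\,\mathbb E[a_i]$, and induction gives the first bound. For uniform noise, $q=1-\frac w{k+1}$. Both $q^{i+1}$ and $(1-\gamma/k)^i$ are nonincreasing in $i$. By Chebyshev's sum inequality, we may replace each $q^{i+1}$ by the average
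$$\frac1k\sum_{j=1}^kq^j\ge\frac1k\sum_{j=1}^k\Big(1-\frac{jw}{k+1}\Big)=1-\frac w2=\frac1{1+\epsilon}.\qquad\square$$

**Theorem 2.** *If $F(X)-f(X)$ is i.i.d. uniform on $[-\epsilon,\epsilon]$, then*
$$\mathbb E[f(X_k)]\ge\Big(1-\Big(1-\frac\gamma k\Big)^k\Big)\Big(OPT-\frac{2k\epsilon}{(k+1)\gamma}\Big).$$

*Proof.* Write $F(X)-\epsilon=f(X)-2\epsilon U_X$, with $U_X$ uniform on $[0,1]$. With $\hat v$ as in Lemma 1,
$$f(X_{i+1})\ge F(X_{i+1})-\epsilon\ge f(X_i+\hat v)-2\epsilon U^*.$$
Hence $\mathbb E_i[f(X_{i+1})]\ge a_i-\frac{2\epsilon}{k+1}$, and induction applies. $\square$

The first bound of Theorem 1 has the form of the greedy bound in [10], with $q$ in place of $\frac{1-\epsilon}{1+\epsilon}$. The bounds proved there for PONSS lose a factor $\frac{1-\epsilon}{1+\epsilon}$ or an additive $2\epsilon$. Under uniform noise, the greedy algorithm loses less in expectation in both models, using at most $kn$ evaluations.

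## 4 The Exact Approximation Ratio

Theorem 1 leaves two effects unused. The true value of the winner may exceed its observed value. Moreover, each time an item of $O$ is selected, the right side of Eq. (1) is shared among fewer items. To capture the second effect, we measure time by
$$s=1-\frac{\text{remaining budget}}{\text{number of unselected items of }O}.$$

**Definition 4** (Limiting Ratio)**.** *For $s,x\in[0,1]$, put $D=\gamma(1-x)$, $\sigma=wx$ and*
$$M(s,x)=\min_{0\le\Lambda\le1}\frac{D-\min\{D,\sigma\Lambda\}e^{-\Lambda}}{s+(1-s)e^{-\Lambda}}.$$
*Let $\varphi$ solve $\varphi'(s)=M(s,\varphi(s))$ with $\varphi(0)=0$. The limiting ratio is $R(\gamma,w)=\varphi(1)$.*

The numerator equals $\max\{D-\sigma\Lambda e^{-\Lambda},D(1-e^{-\Lambda})\}$, and the denominator lies in $[1/e,1]$. Hence $M$ is Lipschitz and nonincreasing in both variables, and $0<M\le D$ for $x<1$. It follows that $\varphi$ exists, is unique, increasing and concave, and satisfies $\varphi(s)\le1-e^{-\gamma s}$.

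**Theorem 3.** *Suppose that $\liminf_{u\downarrow0}G(u)/u\ge1/w$. For every $\eta>0$, with probability $1-O(1/k)$,*
$$f(X_k)\ge\big(R(\gamma,w)-\eta\big)\cdot OPT.$$
*The implied constant depends only on $\eta,\gamma,w$ and $G$.*

**Theorem 4.** *Suppose that the noise has edge width $w$. For every $\eta>0$, there are instances, one for each large $k$, on which*
$$f(X_k)\le\big(R(\gamma,w)+\eta\big)\cdot OPT$$
*with probability $1-o(1)$. They have submodularity ratio at least $\gamma$, and are submodular when $\gamma=1$. Consequently, $\rho_k\to R(\gamma,w)$.*

**Proposition 1.** *We have $R(\gamma,w)\ge\frac{\gamma}{\gamma+w/e}\big(1-e^{-\gamma-w/e}\big)$. For fixed $\gamma$ and $w\to0$,*
$$R(\gamma,w)=1-e^{-\gamma}-\Big(\frac12-\frac1e\Big)\frac{e^\gamma(1-e^{-\gamma})^2}{\gamma}\,w^2+O(w^3).$$

For submodular objectives and uniform noise, the limiting ratio is thus $1-1/e-c_0\epsilon^2+O(\epsilon^3)$ with $c_0\approx0.574$. It exceeds $0.544$ for all $\epsilon\le1$. Theorem 4 and Proposition 1 are proved in the supplementary material.

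To prove Theorem 3, define for $D,\sigma,\lambda\ge0$
$$H(D,\sigma,\lambda)=\max_{\Lambda\ge0}\big(\min\{D,\sigma\Lambda\}+\lambda\big)e^{-\Lambda}.$$
This function is at least $\lambda$ and is $1$-Lipschitz in $\sigma$. For $\sigma>0$, it equals $\max_{0\le u\le D}(u+\lambda)e^{-u/\sigma}$, which is attained at $u=\min\{D,(\sigma-\lambda)^+\}$. In particular, some maximizing $\Lambda$ lies in $[0,1]$. Clearing the denominator in Definition 4 therefore gives
$$D-H\big(D,\sigma,(1-s)M(s,x)\big)=sM(s,x).\tag{3}$$

Normalize $OPT=1$, and put $x_i=f(X_i)$ and $m_i=|O\setminus X_i|$. The next lemma trades the gain of one iteration against the probability of selecting an item outside $O$.

**Lemma 2.** *Under the assumption of Theorem 3, for each $\eta\in(0,1)$ there are constants $K$ and $m^*$ with the following property. If $m_i\ge m^*$, then $Z_i=\min\{K,m_i(x_{i+1}-x_i)\}$ satisfies, for all $\lambda\in[0,1]$,*
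$$\mathbb E_i[Z_i]-\lambda\Pr\nolimits_i(v^*\notin O)\ge D-H(D,\sigma,\lambda)-\eta,\tag{4}$$
*where $D=\gamma(1-x_i)$ and $\sigma=wx_i$.*

*Proof.* We drop the index $i$. Let $\eta'=\eta/(w+3)$. Choose $c>0$ and $u_0\in(0,1]$ such that $\Pr(U_X<u)\ge cu$ on $[0,1]$ and $\Pr(U_X<u)\ge u/(w+\eta')$ on $[0,u_0]$. Set
$$K=\frac4{1-e^{-c\eta'/2}},\qquad m^*=\frac K{\eta'u_0}.$$
For $v\in O\setminus X$, let $z_v=m(f(X+v)-x)$. Call $v$ *heavy* if $z_v>K$, and let $L$ be the set of the other items of $O\setminus X$. Eq. (1) says that $\sum_{v\in O\setminus X} z_v\ge mD$.

Suppose first that $\sum_{v\text{ heavy}}z_v\ge m\eta'$. Since $f(X+v)\le1$, a heavy item with $U_{X+v}<z_v/(2m)$ has $F(X+v)>x+K/(2m)$. Such an item exists with probability at least $1-e^{-c\eta'/2}$. Eq. (2) then gives $\mathbb E[Z]\ge2$, which implies Eq. (4).

Otherwise, $\sum_{v\in L}z_v\ge mD'$, where $D'=D-\eta'$. Condition on the noise of all candidates outside $L$, and let
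$$t=m\Big(\max_{v\notin X\cup L}F(X+v)-x\Big)^+.$$
By Eq. (2) and monotonicity, $Z\ge\min\{K,t\}$. If $t\ge D'$, the conditional left side of Eq. (4) is at least $D'-\lambda$, which suffices. So assume $u=D'-t>0$.

Let $\mathcal E$ be the event that some $v\in L$ has $F(X+v)>x+t/m$. On $\mathcal E$, the selected item lies in $L$. For $v\in L$, we have $z_v/m\le\eta'u_0$, and so $f(X+v)\le x+\eta'$. Thus $v$ causes $\mathcal E$ whenever
$$U_{X+v}<\frac{(z_v-t)^+}{m(x+\eta')},$$
and this threshold is at most $u_0$. With $\sigma'=(w+\eta')(x+\eta')$, independence and $|L|\le m$ give
$$\Pr(\mathcal E^c)\le\exp\Big(-\sum_{v\in L}\frac{(z_v-t)^+}{m\sigma'}\Big)\le e^{-u/\sigma'}.$$

Next, let $P_v=\Pr(\mathcal E,\ v^*=v)$ for $v\in L$. We claim that $z_v>z_{v'}$ implies $P_v\ge P_{v'}$. Indeed, if $\mathcal E$ holds and $v'$ is selected, then exchanging the multipliers of $v$ and $v'$ preserves $\mathcal E$ and makes $v$ the unique winner. This exchange preserves probability. Chebyshev's sum inequality now yields
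$$\mathbb E[Z\mathbf 1_{\mathcal E}]=\sum_{v\in L}z_vP_v\ge\frac{\sum_{v\in L}z_v}{|L|}\Pr(\mathcal E)\ge D'\Pr(\mathcal E).$$
The conditional left side of Eq. (4) is therefore at least
$$D'\Pr(\mathcal E)+(t-\lambda)\Pr(\mathcal E^c)\ge D'-(u+\lambda)e^{-u/\sigma'}\ge D'-H(D,\sigma',\lambda).$$
Since $\sigma'-\sigma\le(w+2)\eta'$, the lemma follows. $\square$

*Proof of Theorem 3.* Write $R=R(\gamma,w)$, $\kappa=M(1,R)\in(0,1]$ and $T=4/\kappa$. We apply Lemma 2 with an arbitrary $\eta<\kappa/2$, and rescale $\eta$ at the end.

Let $\theta_j=\sum_{i<j}1/m_i$, and let $\tau$ be the first $j$ such that $\theta_j\ge T$ or $j=k$. Then $\theta_\tau\le T+1$. Since $m_i$ decreases by at most one per iteration, $\theta_j\ge\ln\frac{k+1}{m_j+1}$. Hence $m_j=\Omega(k)$ for all $j\le\tau$, and Lemma 2 applies before time $\tau$ when $k$ is large.

For $i\le\tau$, put $s_i=1-(k-i)/m_i\in[0,1]$. The increment $s_{i+1}-s_i$ is $s_i/(m_i-1)$ if $v^*\in O$, and $1/m_i$ otherwise. Thus
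$$0\le s_{i+1}-s_i\le\frac{s_i+(1-s_i)\mathbf 1[v^*\notin O]}{m_i}+O(k^{-2}).$$
Let $W_i=Z_i/m_i-M(s_i,x_i)(s_{i+1}-s_i)$. We use Lemma 2 and Eq. (3), first with $\lambda=(1-s_i)M(s_i,x_i)$ and then with $\lambda=0$. For large $k$, they give
$$\mathbb E_i[W_i]\ge-\frac{2\eta}{m_i},\qquad \mathbb E_i[Z_i]\ge M(1,x_i)-\eta.$$

Both $W_i$ and $Z_i/m_i$ are $O(1/k)$ in absolute value. Their conditionally centered sums, stopped at $\tau$, are therefore martingales with variance $O(1/k)$. By Doob's maximal inequality, both stay within $\pm\eta/2$ with probability $1-O(1/k)$. On this event,
$$\sum_{i=j}^{\tau-1}W_i\ge-(2T+3)\eta\quad\text{for all }j\le\tau,\qquad x_\tau\ge\sum_{i<\tau}\frac{M(1,x_i)-\eta}{m_i}-\eta.\tag{5}$$

If $\theta_\tau\ge T$, then $x_k\ge x_\tau>R$. Otherwise all $x_i$ with $i\le\tau$ would be at most $R$, and Eq. (5) would give $x_\tau\ge\kappa T/2-\eta>1$.

If $\theta_\tau<T$, then $\tau=k$ and $s_k=1$. Let $j$ be the last index with $x_j\ge\varphi(s_j)$, which exists because $x_0=s_0=0$. If $j=k$, we are done. Otherwise, for $j<i<k$, we have $M(s_i,x_i)\ge M(s_i,\varphi(s_i))=\varphi'(s_i)$. By Eq. (5) and the concavity of $\varphi$,
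$$x_k\ge\varphi(s_j)+\sum_{i=j+1}^{k-1}\varphi'(s_i)(s_{i+1}-s_i)-(2T+3)\eta\ge R-O(1/k)-(2T+3)\eta.$$
As $T$ does not depend on $\eta$, the theorem holds. $\square$

## 5 General Noise Distributions

We now drop all assumptions on the shape of $G$. Define
$$j_k=\max\{j\in\{1,\dots,k\}:k^2G(1/j)\ge j\}.$$
Note that $j_k\ge2$ for all large $k$.

**Theorem 5.** *For every bounded noise distribution and every $k$ with $j_k\ge2$,*
$$\frac{\gamma}{20}\cdot\frac{j_k}k\le\rho_k\le3\cdot\frac{j_k}k.$$
*The upper bound holds already for additive objectives.*

*Proof.* Write $j=j_k$. For the lower bound, normalize $OPT=1$ and let $x^*=\gamma j/(4k)\le1/4$. If $x_i\le x^*$ and $U^*\le1/j$, then
$$(1-U^*)a_i-x_i\ge\Big(1-\frac1j\Big)\frac{3\gamma}{4k}-\frac{x^*}j\ge\frac\gamma{8k}.$$
Moreover, $\Pr(U^*\le1/j)\ge1-e^{-j/k}\ge j/(2k)$. By Lemma 1, every iteration with $x_i\le x^*$ has expected gain at least $\gamma j/(16k^2)$. Since $x_i\le x_k$, we obtain
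$$\mathbb E[x_k]\ge\frac{\gamma j}{16k}\Pr(x_k\le x^*).$$
Trivially, also $\mathbb E[x_k]\ge\frac{\gamma j}{4k}\Pr(x_k>x^*)$. Together these give $\mathbb E[x_k]\ge\gamma j/(20k)$.

For the upper bound, assume $j<k$ and take $f(X)=|X\cap O|$. Suppose that $f(X_i)\ge j$. If some candidate outside $O$ has $U_{X_i+v}\le\nu$, then a candidate in $O$ can win only if its own $U$ is at most $\frac1{j+1}+\nu$. The probability of a gain is thus at most
$$kG\Big(\frac1{j+1}+\nu\Big)+(1-G(\nu))^{n-2k}.\tag{6}$$
By the maximality of $j$ and the right-continuity of $G$, this is below $(j+1)/k$ for small $\nu$ and large $n$. Hence $\mathbb E[f(X_k)]\le j+(j+1)\le3j$, while $OPT=k$. $\square$

**Corollary 1.** *Fix $\gamma$ and the noise distribution.*

1. *If the noise is unbounded, then $\rho_k=0$ for every $k$.*
2. *If it is bounded, then $\liminf_k\rho_k>0$ if and only if $\liminf_{u\downarrow0}G(u)/u>0$.*
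3. *If $G(u)/u\to\infty$, then $\rho_k\to1-e^{-\gamma}$.*
4. *If $G(u)=\Theta(u^\alpha)$ with $\alpha>1$, then $\rho_k=\Theta\big(k^{-(\alpha-1)/(\alpha+1)}\big)$. This order is attained with $n=k^2+2k$.*

*Proof.* For the first claim, take an additive objective with one item of weight $1$ and $n-1$ items of weight $\beta>0$. As $n\to\infty$, the largest multiplier among the light candidates tends to infinity in probability in each iteration. So the heavy item is selected with vanishing probability, and $\rho_k\le k\beta$ for every $\beta>0$.

For the second claim, $G(u)\ge cu$ near zero implies $j_k=\Omega(k)$. Conversely, if $j_k\ge ck$ for all large $k$, then $G(1/(ck))\ge c/k$, and monotonicity gives $\liminf G(u)/u\ge c^2$. Now apply Theorem 5.

In the third claim, the lower bound follows from Theorem 3 and Proposition 1 by letting $w\to0$. The upper bound is noted after the proof of Theorem 4.

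In the fourth claim, $j_k=\Theta(k^{2/(\alpha+1)})$. With $\nu=1/j_k$ and $n=k^2+2k$, Eq. (6) is at most $kG(2/j_k)+e^{-j_k}=O(j_k/k)$. $\square$

The bounded distributions allowed in [4] have either an atom or a continuous nonzero density at their supremum. The greedy algorithm therefore has a constant ratio for each of them.

When independent re-evaluations are possible, the usual way to reduce noise is to average them. Averaging lowers the variance, but it also thins the upper edge of the distribution.

**Corollary 2.** *Suppose that each candidate is evaluated $r$ times, with independent multipliers uniform on $[1-\epsilon,1+\epsilon]$. Fix $r,\epsilon,\gamma$, and let $w=2\epsilon/(1+\epsilon)$.*

- *If the greedy algorithm uses the mean of the evaluations, then $\rho_k=\Theta\big(k^{-(r-1)/(r+1)}\big)$.*
- *If it uses their maximum, then $\rho_k\to R(\gamma,w/r)$, which is $1-e^{-\gamma}-\Theta(r^{-2})$ as $r\to\infty$.*

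*Proof.* For the mean, $G(u)=(ru/w)^r/r!$ on $[0,w/r]$, and Theorem 5 applies. For the maximum, $G(u)=1-(1-u/w)^r$ has edge width $w/r$, and Theorem 4 and Proposition 1 apply. $\square$

This does not conflict with the guarantees based on sampling [7, 11], in which the number of samples grows with the instance.

## 6 Conclusion

Under i.i.d. multiplicative noise, the worst-case ratio of the greedy algorithm is governed by the probability mass near the largest multiplier. If the mass within distance $u$ is asymptotically proportional to $u^\alpha$, then for large $k$ the noise costs nothing when $\alpha<1$, gives the exact ratio $R(\gamma,w)$ when $\alpha=1$, and causes polynomial decay when $\alpha>1$. Uniform noise is the critical case, and there the greedy algorithm already exceeds the ratio proved for PONSS. The positive results rely on independence across candidate sets. Correlated evaluations, such as those computed from a shared data sample, are not covered.

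## References

[1] K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, and T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128, 2025.

[2] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017.

[3] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[4] A. Hassidim and Y. Singer. Submodular optimization under noise. In *COLT*, 2017. arXiv:1601.03095.

[5] T. Horel and Y. Singer. Maximization of approximately submodular functions. In *NIPS*, 2016.

[6] L. Huang, Y. Wang, C. Yang, and H. Zhou. Efficient submodular optimization under noise: Local search is robust. In *NeurIPS*, 2022. arXiv:2210.11992.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

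[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14:265–294, 1978.

[9] K. Peng and N. Garg. Wisdom and foolishness of noisy matching markets. arXiv:2402.16771, 2024.

[10] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Subset selection under noise. In *NIPS*, 2017.

[11] A. Singla, S. Tschiatschek, and A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. In *AAAI*, 2016.

[12] N. C. Wormald. Differential equations for random processes and random graphs. *Annals of Applied Probability*, 5(4):1217–1235, 1995.

[13] Y. Xu, D. Liu, B. Zhang, W. Yang, and C. Qian. Pareto optimization with robust evaluation for noisy subset selection. arXiv:2501.06813, 2025.

## Supplementary Material: Detailed Proofs

**Proof of Theorem 4.** As in the noise-free tight examples [2, 8], we use decoys that compete with the optimal items. Here their gains are tuned to follow the minimizer in Definition 4. The run is then tracked by the differential equation method (see [12]), for which we give the argument.

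*Step 1: the target trajectory.* Define the following functions of $s\in[0,1]$:
$$p=\varphi',\quad D=\gamma(1-\varphi),\quad\sigma=w\varphi,\quad\lambda=(1-s)p,$$
$$u=\min\{D,(\sigma-\lambda)^+\},\quad t=D-u,\quad\pi=1-e^{-u/\sigma},\quad Q=1-(1-s)\pi,$$
with $\pi(0)=0$. Since $\sigma(0)=0<\lambda(0)$, there is $s_0\in(0,1)$ such that $u=\pi=0$ on $[0,s_0]$. Hence all these functions are Lipschitz. Also $\pi\le1-1/e$, because $u\le\sigma$. As $u$ is the maximizer in $H$, Eq. (3) becomes
$$pQ=\pi D+(1-\pi)t\ge t.\tag{7}$$

Put
$$\mu(s)=\exp\Big(-\int_0^s\frac\pi Q\Big),\qquad\delta=s\mu,\qquad\zeta=\delta+1-\mu.$$
In units of $k$, these will be the numbers of unselected optimal items, selected decoys and completed iterations. We have $\delta'=\mu(1-\pi)/Q$ and $\zeta'=\mu/Q$, both bounded away from zero, and $\zeta$ increases from $0$ to $1$.

Define $A$ on $[0,\delta(1)]$ by $A(\delta(s))=(1-\varphi(s))/\mu(s)^\gamma$. Differentiating and using Eq. (7) gives
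$$A'(\delta(s))=-\frac{t(s)}{\mu(s)^{1+\gamma}}.\tag{8}$$
Thus $A$ is positive and nonincreasing, $A'$ is Lipschitz, and $A(z)=e^{-\gamma z}$ for $z\le s_0$.

We claim that $A$ is convex. By Eq. (8), it suffices to show that $t'+(1+\gamma)\pi t/Q\le0$ almost everywhere. There are three cases.

- Almost everywhere on $\{t=0\}$, we have $t'=0$.
- Almost everywhere on $\{u=0\}$, we have $\pi=0$ and $t'=D'\le0$.
- On $\{0<u<D\}$, we have $t=D-\sigma+\lambda$. Here $D'=-\gamma p$ and $\sigma'\ge0$, and $\lambda'\le-p$ by the concavity of $\varphi$. By Eq. (7), $t'\le-(1+\gamma)p\le-(1+\gamma)t/Q$.

This proves the claim. Extend $A$ beyond $\delta(1)$ by the positive part of its tangent line. The extension is convex and nonincreasing, and $A'$ remains Lipschitz slightly beyond $\delta(1)$.

*Step 2: the instance.* Fix a small $\beta\in(0,1)$, and let $A_\beta(z)=A((1+\beta)z)$. Let $h(0)=0$ and $h(m)=\prod_{j=m+1}^k(1-\gamma/j)$ for $1\le m\le k$. The ground set consists of $O$ and $n-k$ decoys, and
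$$f(X)=1-A_\beta\big(|X\setminus O|/k\big)\,h\big(|O\setminus X|\big).$$
This function is monotone, with $f(\emptyset)=0$ and $OPT=f(O)=1$.

To check the submodularity ratio, write $b_d=A_\beta(d/k)$. Consider a set that contains $d$ decoys and misses $m$ optimal items. Adding $d'$ decoys and $l$ optimal items gains at most
$$h(m)(b_d-b_{d+d'})+b_d\big(h(m)-h(m-l)\big).$$
By convexity, the first term is at most the sum of the individual gains of the decoys. For $l\ge1$, the inequalities $h(j-1)\ge(1-1/j)h(j)$ bound the second term by $l\,b_dh(m)/m$, while each optimal item has individual gain at least $\gamma b_dh(m)/m$. So the inequality of Definition 1 holds for all disjoint sets. For $\gamma=1$, this is submodularity.

Choose $n\ge2k$ such that $(1-G(k^{-2}))^{n-2k}\le k^{-2}$. Then in each iteration, with conditional probability at least $1-k^{-2}$, some decoy candidate has $U\le k^{-2}$.

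*Step 3: the initial iterations.* Let $i_0=\lfloor s_0k/2\rfloor$. Suppose that $i<i_0$ and that only decoys have been selected. A decoy then gains $b_i(1-e^{-\gamma(1+\beta)/k})$, and an optimal item gains $b_i\gamma/k$. The former is larger by $\Omega(1/k)$. For large $k$, a decoy with $U\le k^{-2}$ therefore beats every optimal item. Hence $m_{i_0}=k$ with probability $1-O(1/k)$.

*Step 4: the remaining iterations.* For a time $z=i/k$ and a state $y=m_i/k$, define
$$\hat x=1-A_\beta(z+y-1)\,y^\gamma,\qquad\hat u=\gamma(1-\hat x)+A_\beta'(z+y-1)\,y^{1+\gamma},$$
$$\Pi(\beta,z,y)=1-\exp\Big(-\frac{\hat u^+}{w\hat x}\Big).$$
Let $\bar y(\zeta(s))=\mu(s)$. At $(\beta,z,y)=(0,\zeta(s),\mu(s))$, Eq. (8) gives $\hat x=\varphi(s)$ and $\hat u=u(s)$. Since $\mu'/\zeta'=-\pi$,
$$\bar y'(z)=-\Pi(0,z,\bar y(z))\quad\text{for }z>0,\qquad\bar y=1\text{ on }[0,s_0].$$
Choose $r_0>0$ so small that, on the region
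$$0\le\beta\le r_0,\qquad s_0/3\le z\le1,\qquad|y-\bar y(z)|\le r_0,$$
both $\hat x$ and $y$ are bounded away from zero, and $\hat x$ and $\Pi$ are Lipschitz with some constant $C$.

Within this region, $h(m_i)=y^\gamma+O(1/k)$, so $f(X_i)=\hat x+O(1/k)$. For an optimal candidate $o$ and a decoy candidate $v$,
$$m_i\big(f(X_i+o)-f(X_i+v)\big)=\hat u+O(1/k).$$
Thus $g=1-f(X_i+v)/f(X_i+o)$ satisfies $m_ig=\hat u/\hat x+O(1/k)$.

An optimal item is selected if one of the $m_i$ optimal candidates has $U<g$. None is selected if they all have $U>g+2k^{-2}$ and some decoy has $U\le k^{-2}$. Since the noise has edge width $w$, it follows that
$$\Pr\nolimits_i(v^*\in O)=\Pi(\beta,i/k,m_i/k)+o(1),$$
uniformly in the region.

Stop the process when it first leaves the region. The martingale part of $m_i/k$ has variance $O(1/k)$. By Doob's inequality, it stays below $k^{-1/4}$ in absolute value with probability $1-o(1)$. On this event and that of Step 3, the error $e_i=|m_i/k-\bar y(i/k)|$ satisfies, up to and including the stopping time,
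$$e_i\le C\beta+o(1)+\frac Ck\sum_{j=i_0}^{i-1}e_j.$$
Gronwall's inequality gives $e_i\le(C\beta+o(1))e^C$. For small $\beta$ and large $k$, this is less than $r_0$, so the process never leaves the region. Since $\hat x=\varphi(1)$ at $(0,1,\bar y(1))$,
$$f(X_k)\le R(\gamma,w)+O(\beta)+o(1)$$
with probability $1-o(1)$. Taking $\beta$ small proves the stated bound. Together with Theorem 3, it yields $\rho_k\to R(\gamma,w)$. $\square$

For the upper bound in the third claim of Corollary 1, use Step 2 with $A(z)=e^{-\gamma z}$ for all $z\ge0$. Step 3 needs no assumption on the edge width, and now applies to all $k$ iterations. The output has value $1-e^{-\gamma(1+\beta)}$ with probability $1-O(1/k)$, and $\beta>0$ is arbitrary.

**Proof of Proposition 1.** The numerator in Definition 4 is nonnegative and at least $D-\sigma/e$, and the denominator is at most $1$. Hence $\varphi'\ge\gamma-(\gamma+w/e)\varphi$, and integration gives the first claim.

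For the expansion, we use the notation of Step 1 and assume $w\le\gamma e^{-\gamma}$. Then $\sigma\le D$ along the whole trajectory. For $s>0$, it follows that $H(D,\sigma,\lambda)=\lambda+\sigma\,\omega(\lambda/\sigma)$, where
$$\omega(z)=\begin{cases}e^{z-1}-z,&0\le z\le1,\\0,&z>1.\end{cases}$$
Eq. (3) now reads $\varphi'=\gamma(1-\varphi)-\sigma\,\omega(\lambda/\sigma)$. Therefore
$$1-e^{-\gamma}-R(\gamma,w)=\int_0^1e^{-\gamma(1-s)}\,\sigma\,\omega\Big(\frac{(1-s)p}{\sigma}\Big)\,ds.$$
The same differential equation shows that $\varphi(s)=1-e^{-\gamma s}+O(w)$ and $p(s)=\gamma e^{-\gamma s}+O(w)$. The integrand vanishes unless $(1-s)p<\sigma\le w$, that is, unless $1-s=O(w)$. On that interval,
$$\sigma=\sigma_1(1+O(w)),\qquad p=p_1(1+O(w)),$$
where $\sigma_1=w(1-e^{-\gamma})$ and $p_1=\gamma e^{-\gamma}$. Since $\omega$ is Lipschitz, the integrand there equals $\sigma_1\,\omega\big((1-s)p_1/\sigma_1\big)+O(w^2)$. The integral is thus
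$$\frac{\sigma_1^2}{p_1}\int_0^1\omega(z)\,dz+O(w^3)=\Big(\frac12-\frac1e\Big)\frac{e^\gamma(1-e^{-\gamma})^2}\gamma\,w^2+O(w^3).\qquad\square$$
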